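# ONE IDENTITY, EVERY $\alpha$: A DIRECT PROOF OF THE $V_\alpha$ GENERALIZATION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *One Measure, Many Bounds* controls the expected generalization error of a learning algorithm by a moment of the loss times the correlation measure $V_\alpha$. We derive it from a single identity: the generalization error is minus the integrated covariance between the empirical risk and the algorithm's output density. The proof uses no conditional law of the sample given the output, no likelihood ratio, and no Bayes' rule. It covers both signs, every $\alpha\in[1,\infty]$, and arbitrary measurable spaces. The simplification is modest, since earlier proofs were already short and ours keeps their two central steps, centering and Hölder's inequality. We also show that the theorem implies Hölder's inequality, which limits what any further simplification can remove.

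## 1 INTRODUCTION

The empirical risk of a fixed hypothesis is an unbiased estimate of its population risk. Bias appears when the hypothesis $W$ is chosen using the sample $S$, and information-theoretic analysis measures this bias through the dependence between the two. For subgaussian losses, Russo & Zou (2016) and Xu & Raginsky (2017) showed that mutual information suffices.

Weaker tail assumptions call for other dependence measures. Bégin et al. (2016) and Alquier & Guedj (2018) obtained PAC-Bayesian bounds from Hölder's inequality, and Lugosi & Neu (2022) reached $p$-norm bounds through convex analysis. The paper *One Measure, Many Bounds* (Anonymous, n.d.), henceforth OMMB, uses the measure $V_\alpha$ of Mojahedian et al. (2019). Its Theorem 3.1 is our subject. Momeni Hamaneh et al. (2026) state the two-sided version and describe its proof as a change of measure followed by Hölder's inequality.

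The closest earlier argument, and the shortest we know, is that of Jiao et al. (2017, equations 33–37). For a finite set of outputs, they condition on the output, change measure, center the likelihood ratio, apply Hölder's inequality, and invoke data processing. Averaging their equation 37 over the output essentially gives the $V_\alpha$ bound in that setting. The idea of centering before applying Hölder's inequality is thus already in their work, as it is in OMMB.

**Contributions.**

1. **A Direct Proof:** We prove the theorem without conditioning on the output, which also removes the steps needed to undo that conditioning.
2. **A Limit on Simplification:** We show that the case of one observation and two hypotheses already implies Hölder's inequality.
3. **A Shorter Stability Argument:** We prove OMMB's Theorem 5.1, with a smaller constant, without the Efron–Stein inequality or a variational formula.

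Section 2 fixes notation, and Section 3 presents the bound and compares the proofs. Sections 4 and 5 treat special values of $\alpha$ and stability, and Section 6 concludes. The main proof is Appendix A, which relies only on Section 2.

## 2 PRELIMINARIES

### 2.1 THE LEARNING MODEL

Let $\mathcal Z$ and $\mathcal W$ be measurable spaces, and let $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$. The loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ is measurable, and each $\ell(w,\cdot)$ is $\mu$-integrable. Put

$$L_\mu(w)=\mathbb E[\ell(w,Z_1)],\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \Delta_w=L_\mu(w)-L_S(w).$$

By linearity, $\mathbb E_S[\Delta_w]=0$ for each fixed $w$. An algorithm with output $W$ has generalization error $\overline{\mathrm{gen}}=\mathbb E[\Delta_W]$, whenever this expectation exists in $[-\infty,\infty]$. Unless stated otherwise, norms are taken over $S\sim\mu^{\otimes n}$ with $w$ fixed. We write $1/\alpha+1/\alpha'=1$ and set $0\cdot\infty=0$.

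### 2.2 THE MEASURE $V_\alpha$

Let $p(w|s)$ be the algorithm's output density relative to a $\sigma$-finite measure $\nu$ on $\mathcal W$. That is, $(W,S)$ has law $p(w|s)\,\nu(dw)\,\mu^{\otimes n}(ds)$. The marginal density $p(w)=\mathbb E_S[p(w|S)]$ is finite $\nu$-almost everywhere. Following Mojahedian et al. (2019), define

$$V_\alpha(S;W)=\int\big\|p(w|S)-p(w)\big\|_\alpha\,\nu(dw),\qquad 1\le\alpha\le\infty. \tag{1}$$

This is equation 9 of OMMB. Factoring $p(w)$ out of the norm gives the ratio form in their equation 7. Points with $p(w)=0$ contribute nothing, since there $p(w|S)=0$ almost surely.

Using a density is no restriction. Whenever the likelihood ratio in that form exists, it serves as $p(w|s)$ with $\nu=P_W$.

### 2.3 HÖLDER'S INEQUALITY

We use the classical inequality

$$\mathbb E|XY|\le\|X\|_{\alpha'}\|Y\|_\alpha, \tag{2}$$

and recall its standard proof. It is immediate if $\alpha\in\{1,\infty\}$ or if either norm is $0$ or $\infty$. Otherwise, scale both norms to one and take expectations in $|XY|\le|X|^{\alpha'}/\alpha'+|Y|^\alpha/\alpha$, which follows from concavity of the logarithm.

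## 3 THE $V_\alpha$ BOUND

We state the theorem, compare its proofs, and then identify what no proof can avoid.

### 3.1 THE GENERAL BOUND

The proof, given in Appendix A, applies (2) to the integrand of

$$\overline{\mathrm{gen}}=-\int\mathrm{Cov}_S\big(L_S(w),\,p(w|S)\big)\,\nu(dw). \tag{3}$$

Expressing a selection bias as a covariance is a classical device (Price, 1970). It suits this problem because the centered density in the covariance is exactly the variable whose norm appears in (1).

**Theorem 3.1** (OMMB, Theorem 3.1, in two-sided form). *For every $\alpha\in[1,\infty]$,*

$$|\overline{\mathrm{gen}}|\le\sup_{w\in\mathcal W}\|L_S(w)-L_\mu(w)\|_{\alpha'}\cdot V_\alpha(S;W) \tag{4}$$

*whenever $\overline{\mathrm{gen}}$ exists.*

**Remark** (Comparison of Proofs). The table lists the steps taken before averaging over the output, using each paper's own equation numbers.

| Step | OMMB | Jiao et al. | Appendix A |
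|---|---|---|---|
| Condition the data on the output | (23) | before (33) | not used |
| Change measure from that conditional law | (24) | (33) | not used |
| Center | (26) | (34) | used |
| Apply Hölder's inequality | (29) | (35) | used |
| Convert the likelihood ratio | Bayes' rule, (30) | data processing, (37) | not used |

Our argument is therefore a shortening of the known one, and we do not claim a new mechanism.

**Remark** (Scope). Appendix B verifies three further facts, none of which is needed to prove (4).

(a) If both factors on the right of (4) are finite, then $\overline{\mathrm{gen}}$ exists and is finite.

(b) The version with $S$ and $W$ exchanged, in OMMB's equation 11, follows from the same identity.

(c) The density implicit in the definition of $V_\alpha$ is necessary. If $V_1$ is extended to singular laws as the total variation norm, then (4) can fail.

### 3.2 A CONVERSE

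One might hope to prove the theorem from something weaker than (2). The next result, proved in Appendix C, shows that every proof of the theorem also proves (2) after a substitution.

**Proposition 3.1.** *Fix $\alpha\in[1,\infty]$. Theorem 3.1, restricted to $n=1$, two hypotheses, and bounded nonnegative losses, implies (2) on every probability space.*

## 4 PARTICULAR VALUES OF $\alpha$

The cases highlighted in OMMB can be read off from (1) and (4).

### 4.1 The Endpoints

At $\alpha=1$, the integral (1) equals $\|P_{W,S}-P_W\otimes P_S\|_1$, so (4) is the total variation bound. At $\alpha=\infty$, its integrand is $\operatorname{ess\,sup}_s|p(w|s)-p(w)|$, so (4) is the worst-case deviation bound.

### 4.2 The Variance Bound

**Corollary 4.1.** *If $\mathrm{Var}[\ell(w,Z_1)]\le\sigma^2$ for all $w$, then, whenever $\overline{\mathrm{gen}}$ exists,*

$$|\overline{\mathrm{gen}}|\le\frac{\sigma}{\sqrt n}\int\sqrt{\mathrm{Var}_S[p(w|S)]}\;\nu(dw).$$

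*Proof.* Independence gives $\|\Delta_w\|_2\le\sigma/\sqrt n$, and the integral is (1) at $\alpha=2$. $\square$

A $\sigma^2$-subgaussian loss satisfies the hypothesis, so this contains OMMB's Theorem 4.1.

## 5 ADAPTIVE DENSITY STABILITY: AN ELEMENTARY ARGUMENT

Let $q$ be a probability density relative to $\nu$. Suppose that, for every $w$ and all samples $s,s'$ differing in one entry,

$$|p(w|s)-p(w|s')|\le\gamma_n\,q(w). \tag{5}$$

The choice $q(w)=p(w)$ is OMMB's adaptive density stability, and general $q$ appears in their Appendix G.

**Theorem 5.1.** *Under (5), $V_2(S;W)\le\sqrt{n\gamma_n}$. If also $\mathrm{Var}[\ell(w,Z_1)]\le\sigma^2$ for all $w$, then*

$$|\overline{\mathrm{gen}}|\le\sigma\min\{\sqrt{\gamma_n},\ \gamma_n/2\}.$$

*Proof.* See Appendix D. $\square$

**Relation to Earlier Bounds.** OMMB's Theorem 5.1 states $V_2\le\sqrt{2n\gamma_n}$ and $\overline{\mathrm{gen}}\le\sigma\sqrt{2\gamma_n}$, so both constants improve by $\sqrt2$. The linear dependence on $\gamma_n$ is known. OMMB's intermediate equation 66 gives $V_2\le\gamma_n\sqrt n/2$ by the Efron–Stein inequality, which is sharper than our bound on $V_2$ when $0<\gamma_n<4$. Momeni Hamaneh et al. (2026) state a bound of the same order. We reach the resulting guarantee $\sigma\gamma_n/2$ by centering alone.

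## 6 CONCLUSION AND FUTURE WORK

The $V_\alpha$ bound follows by writing out the expected gap, subtracting a term of mean zero, and applying Hölder's inequality. The passage through the conditional law of the sample is unnecessary, while Hölder's inequality is itself a consequence of the theorem.

The proof would allow any measurable function of $w$ to be subtracted in place of $p(w)$. A natural next question is how much the best such choice gains for specific algorithms when $\alpha\ne2$.

## REFERENCES

P. Alquier and B. Guedj. Simpler PAC-Bayesian bounds for hostile data. *Machine Learning*, 107, 2018.

Anonymous. One measure, many bounds: Bridging TV, variance, and mutual information. Manuscript, n.d.

L. Bégin, P. Germain, F. Laviolette, and J.-F. Roy. PAC-Bayesian bounds based on the Rényi divergence. In *AISTATS*, 2016.

R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly*, 107, 2000.

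O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

J. Jiao, Y. Han, and T. Weissman. Dependence measures bounding the exploration bias for general measurements. In *ISIT*, 2017. Equation numbers refer to arXiv:1612.05845.

G. Lugosi and G. Neu. Generalization bounds via convex analysis. In *COLT*, 2022. arXiv:2202.04985.

M. M. Mojahedian, S. Beigi, A. Gohari, M. H. Yassaee, and M. R. Aref. A correlation measure based on vector-valued $L_p$-norms. *IEEE Transactions on Information Theory*, 65, 2019. arXiv:1805.08026.

M. H. Momeni Hamaneh, M. M. Mojahedian, and M. H. Yassaee. Generalization bounds via vector-valued $L_p$ correlation $V_\alpha$. arXiv:2610.29425, 2026.

G. R. Price. Selection and covariance. *Nature*, 227, 1970.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

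A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.

## A PROOF OF THEOREM 3.1

Write $\overline{\mathrm{gen}}$ as an iterated integral, by Tonelli's theorem applied to its positive and negative parts. Since $\mathbb E_S[\Delta_w]=0$,

$$\overline{\mathrm{gen}}=\int\mathbb E_S\big[\Delta_w\,p(w|S)\big]\,\nu(dw)=\int\mathbb E_S\big[\Delta_w\,\big(p(w|S)-p(w)\big)\big]\,\nu(dw). \tag{6}$$

By (2), the last integrand is at most $\sup_u\|\Delta_u\|_{\alpha'}\cdot\|p(w|S)-p(w)\|_\alpha$ in absolute value. Integrating over $w$ gives (4). $\square$

## B PROOF OF THE REMARK ON SCOPE

**(a)** Let $M=\sup_w\|\Delta_w\|_{\alpha'}$. Tonelli's theorem, (2), and the triangle inequality give

$$\mathbb E|\Delta_W|\le M\int\|p(w|S)\|_\alpha\,\nu(dw)\le M\big(V_\alpha(S;W)+1\big)<\infty.$$

**(b)** Take $\nu=P_W$, so that $p(w)=1$ almost everywhere. Move the absolute value inside (6), exchange the integrals, and apply (2) in the variable $w$:

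$$|\overline{\mathrm{gen}}|\le\sup_s\|L_s-L_\mu\|_{L_{\alpha'}(P_W)}\cdot\mathbb E_S\big\|p(\cdot|S)-1\big\|_{L_\alpha(P_W)}.$$

Here $p(w|s)$ is the density of $P_{W,S}$ relative to $P_W\otimes P_S$, so the last factor is $V_\alpha(W;S)$.

**(c)** Let $n=1$, let $\mu$ be uniform on $[0,1]$, and take $W=Z_1$ and $\ell(w,z)=\mathbf 1\{w\ne z\}$. Then $\overline{\mathrm{gen}}=1$ and $\|P_{W,S}-P_W\otimes P_S\|_1=2$, but $\|\Delta_w\|_\infty=0$ for every $w$. $\square$

## C PROOF OF PROPOSITION 3.1

By taking absolute values, truncating (with monotone convergence), and scaling, it suffices to prove (2) when $0\le X,Y\le1$. Let $Z_1=(X,Y,\varepsilon)$, where $\varepsilon$ is an independent uniform sign. On $\mathcal W=\{-1,1\}$ with counting measure, set

$$p(w|Z_1)=\frac{1+w\varepsilon Y}{2},\qquad \ell(w,Z_1)=1-w\varepsilon X.$$

Then $p(w)=1/2$ and $\Delta_w=w\varepsilon X$. Consequently,

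$$\overline{\mathrm{gen}}=\sum_{w=\pm1}\mathbb E\Big[\frac{w\varepsilon X+XY}{2}\Big]=\mathbb E[XY],\qquad\|\Delta_w\|_{\alpha'}=\|X\|_{\alpha'},\qquad V_\alpha(S;W)=\|Y\|_\alpha.$$

For this algorithm, (4) is exactly (2). $\square$

## D PROOF OF THEOREM 5.1

**Step 1: The square-root bounds.** Any two samples are joined by at most $n$ replacements, so $|p(w|s)-p(w|s')|\le n\gamma_nq(w)$ for all $s,s'$. In particular, $p(w|\cdot)$ is bounded. Averaging over $s'$ gives $p(w|s)-p(w)\le n\gamma_nq(w)$. Since $p(w|S)\ge0$,

$$\mathrm{Var}_S[p(w|S)]=\mathbb E_S\big[p(w|S)\big(p(w|S)-p(w)\big)\big]\le n\gamma_n\,p(w)\,q(w).$$

This is the argument behind the variance inequality of Bhatia & Davis (2000). Take square roots and integrate, using $\sqrt{pq}\le(p+q)/2$, to obtain $V_2(S;W)\le\sqrt{n\gamma_n}$. Under the variance hypothesis, $\overline{\mathrm{gen}}$ exists by Appendix B(a), and Corollary 4.1 gives $|\overline{\mathrm{gen}}|\le\sigma\sqrt{\gamma_n}$.

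**Step 2: The linear bound.** We vary one observation at a time, as in classical stability arguments (Bousquet & Elisseeff, 2002). Fix $w$, an index $i$, and all observations except $Z_i$. By (5), $p(w|S)$ then lies in a closed interval of length $\gamma_nq(w)$. Let $c$ be its midpoint. The variable $D_i=L_\mu(w)-\ell(w,Z_i)$ has mean zero and $\mathbb E|D_i|\le\sigma$, so

$$\big|\mathbb E_{Z_i}[D_i\,p(w|S)]\big|=\big|\mathbb E_{Z_i}[D_i\,(p(w|S)-c)]\big|\le\frac{\sigma\gamma_n}{2}\,q(w).$$

Averaging over the other observations and over $i$ gives the same bound for $|\mathbb E_S[\Delta_w\,p(w|S)]|$. The first equality in (6) now yields $|\overline{\mathrm{gen}}|\le\sigma\gamma_n/2$. $\square$
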